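# Exact consistency thresholds for truncated large-margin angle-based classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncation is a common way to protect a large-margin classifier against outliers. Fu, Zhang and Liu (2018) showed that a smooth family of truncated angle-based losses is Fisher consistent for every combination weight and all truncation locations. That result concerns minimizers of the conditional risk, and we show that such minimizers often do not exist. We give a necessary and sufficient condition for the stronger property of classification calibration, without convexity and under weaker smoothness assumptions. When the condition fails, we find the exact worst-case limit of the excess misclassification error. We also prove a square-root comparison inequality whose constant is free of the number of classes, and we compute the exact calibration function once that number exceeds an explicit bound. For smooth convex base losses, the same condition decides universal consistency of the regularized kernel classifier. When it fails, even oracle tuning of the regularization parameter does not help.

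**Keywords:** Classification calibration; Excess risk; Fisher consistency; Multicategory classification; Truncated loss

## 1. Introduction

A large-margin classifier is trained with a surrogate loss but judged by its misclassification error. Whether the two goals agree is well understood for two classes [2], and is more delicate for $k\ge3$ classes [14, 20].

Many simultaneous methods use $k$ scores that sum to zero. Lee et al. [6] penalize the scores of the wrong classes. The reinforced loss of Liu and Yuan [8] adds a term for the true class, with a weight $\gamma$. The angle-based framework [17, 18] builds the constraint into a simplex coding. Since convex losses are sensitive to outliers, bounded versions have also been developed [7, 16, 19].

Fu et al. [4] unified these constructions in two truncated families. Their Theorem 1 states that, if the base losses have negative derivatives everywhere, the first family is Fisher consistent for all $\gamma\in[0,1]$ and all truncation locations. The proof starts from a minimizer of the conditional risk. After truncation, however, the infimum may be approached only as the scores diverge.

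The property that accounts for this is classification calibration [14, 20]. Tewari and Bartlett [14] gave an abstract characterization of it. They also showed that it fails for the untruncated exponential loss with $\gamma=1$. Wang and Scott [15] drew attention to divergent minimizing sequences and proved a sufficient condition for the different family of Gamma-Phi losses. Quantitative results cover convex losses with $\gamma=0$ [12], for which smoothness and positive curvature force a square-root bound [9]. Linear bounds are known for ramp losses [1] and for specially designed smooth losses [11]. We know of no explicit calibration criterion for the general first family of [4].

In this article, we give such a criterion and determine its consequences.

- (i) One explicit number $\kappa$ is the worst-case limit of the excess error, and the loss is calibrated exactly when $\kappa=0$. Under the assumptions of [4], $\kappa$ can exceed $0.46$ at the customary weight $\gamma=1/2$.
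- (ii) We prove comparison inequalities with constants free of $k$. The exponent $1/2$ is optimal for deep truncation. For fixed truncation and large $k$, we find the optimal inequality, and the bound becomes linear.
- (iii) The same $\kappa$ is the exact worst-case limit for the regularized classifier itself.

Section 2 introduces the losses and states the population results. Section 3 treats regularized learning, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Multicategory large-margin classification

Let $(\mathbf X,Y)$ be a random pair with $Y\in\{1,\dots,k\}$ and $k\ge3$. Write $P_j(\mathbf x)=\Pr(Y=j\mid\mathbf X=\mathbf x)$ and $P_{\max}=\max_jP_j$.

### 2.1. Angle-based classification with truncated loss

Let $\mathbf W_1,\dots,\mathbf W_k$ be unit vectors forming a regular simplex centered at the origin of $\mathbb R^{k-1}$. A vector $\mathbf f\in\mathbb R^{k-1}$ has scores $u_j=\langle\mathbf f,\mathbf W_j\rangle$ and predicts a class with the largest score. Ties are broken by any fixed rule. The map $\mathbf f\mapsto\mathbf u$ is a bijection onto $\mathcal U=\{\mathbf u\in\mathbb R^k:\sum_ju_j=0\}$, and $\|\mathbf u\|^2=k\|\mathbf f\|^2/(k-1)$.

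Throughout, $\ell_1$ and $\ell_2$ are continuous and nonincreasing, with $\ell_i(0)>0$ and $\ell_i(u)\to0$ as $u\to\infty$. For a loss bounded below, the zero limit is obtained by subtracting a constant. For finite $s,v\le0$, put
$$T_s(u)=\min\{\ell_1(s),\ell_1(u)\},\qquad R_v(u)=\min\{\ell_2(v),\ell_2(u)\}.$$
The two families of [4] are
$$\phi_1(\mathbf u,y)=\gamma T_s(u_y)+(1-\gamma)\sum_{j\ne y}R_v(-u_j),\qquad\gamma\in[0,1],\tag{1}$$
$$\phi_2(\mathbf u,y)=T_s\Big\{\min_{j\ne y}(u_y-u_j)\Big\}.\tag{2}$$

### 2.2. Fisher consistency and calibration

For either loss $\phi$, let $L(\mathbf P,\mathbf u)=\sum_jP_j\phi(\mathbf u,j)$ and $L^*(\mathbf P)=\inf_{\mathbf u\in\mathcal U}L(\mathbf P,\mathbf u)$. The loss is *calibrated* if
$$\inf\{L(\mathbf P,\mathbf u):u_j=\max_lu_l\}>L^*(\mathbf P)\qquad\text{whenever }P_j<P_{\max}.$$
This implies that every minimizer predicts a Bayes class, which is Fisher consistency in the sense of [4].

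Following [2, 13], define the *calibration function* on $[0,1]$ by
$$\psi(\epsilon)=\inf\{L(\mathbf P,\mathbf u)-L^*(\mathbf P):u_j=\max_lu_l,\ P_{\max}-P_j\ge\epsilon\},$$
where the infimum is over $\mathbf P$, $\mathbf u$ and $j$.

Let $\mathcal E(\mathbf f)$ and $\mathcal E_\phi(\mathbf f)$ be the excess misclassification error and the excess $\phi$-risk, relative to all measurable functions. They are the expectations of $P_{\max}-P_{\hat y}$ and $L-L^*$, where $\hat y$ is the predicted class. Hence
$$\mathcal E(\mathbf f)\le\epsilon+\mathcal E_\phi(\mathbf f)/\psi(\epsilon)\qquad\text{whenever }\psi(\epsilon)>0.\tag{3}$$
By Jensen's inequality, $\chi\{\mathcal E(\mathbf f)\}\le\mathcal E_\phi(\mathbf f)$ for every convex function $\chi\le\psi$.

### 2.3. Statistical properties

We use two regularity conditions.

- **(S)** $\ell_1$ and $\ell_2$ are differentiable with negative derivatives on $\mathbb R$.
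- **(W)** $\ell_1$ is differentiable at each point of $[0,-v)$, and $\ell_2$ has a negative derivative at each point of $(v,0]$.

Condition (S) is the hypothesis of [4, Theorem 1]. Condition (W) is weaker, and is empty when $v=0$.

With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define
$$\rho=\sup_{u>v}\frac{\ell_2(v)-\ell_2(u)}{T_s(-u)},\qquad q^*=\frac{(1-\gamma)\rho}{\gamma+(1-\gamma)\rho},\qquad\kappa=[1-2q^*]_+.$$
Here $q^*=0$ if $\gamma=1$, and $q^*=1$ if $\gamma<1$ and $\rho=\infty$. Letting $u\to\infty$ shows that $\rho\ge\ell_2(v)/\ell_1(s)>0$.

**Theorem 1.** *Assume (W). For the loss (1), $\psi(\epsilon)=0$ if and only if $\epsilon\le\kappa$. The loss is calibrated if and only if*
$$\gamma<1\qquad\text{and}\qquad\frac{\gamma}{1-\gamma}\le\sup_{u>v}\frac{\ell_2(v)-\ell_2(u)}{T_s(-u)}.\tag{4}$$
*For every distribution, $\mathcal E_\phi(\mathbf f_n)\to0$ implies $\limsup_n\mathcal E(\mathbf f_n)\le\kappa$. Equality holds for some distribution and some such sequence.*

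A class with probability at least $q^*$ is best served by a score of $+\infty$. If $q^*<1/2$, two classes can have this property, and the limiting loss cannot order them. One sequence of scores is then asymptotically optimal for two distributions with different Bayes classes. Changing the prediction rule therefore cannot restore calibration.

We next quantify Theorem 1. When $\gamma<1$ and $\ell_1(-v)>0$, the number $\rho$ is finite, and we put
$$c_0=\tfrac12\,\ell_1(-v)\{\gamma+(1-\gamma)\rho\}.$$

**Theorem 2.** *Assume (S) and $\gamma<1$. Suppose that $\ell_1'$ and $\ell_2'$ are $\Lambda$-Lipschitz on $[s,\infty)$ and $[v,\infty)$, respectively. Put*
$$\sigma=(1-\gamma)\min_{[v,1]}|\ell_2'|,\qquad c_1=\min\{\sigma/4,\ c_0/16,\ \sigma^2/(4\Lambda)\}.$$
*Then for the loss (1), every distribution and every $\mathbf f$,*
$$\mathcal E(\mathbf f)\le\kappa+\{\mathcal E_\phi(\mathbf f)/c_1\}^{1/2}.$$
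*Suppose also that both base losses are convex and twice continuously differentiable, with $\ell_2''>0$. For fixed $k$ and $\gamma$, and all sufficiently negative $s$ and $v$, we have $\kappa=0$ and the exponent $1/2$ cannot be increased.*

If the truncation is fixed and $k$ grows, the behavior changes. The next theorem needs no differentiability. Define
$$D(q)=\sup_{u\in\mathbb R}\big[(1-q)(1-\gamma)\{\ell_2(v)-R_v(u)\}-q\gamma T_s(-u)\big].$$

**Theorem 3.** *Suppose that*
$$(k-1)(1-\gamma)\ell_2(-s)\ge\gamma\ell_1(s).\tag{5}$$
*If $v<0$, suppose also that $\ell_2$ is convex and*
$$k(1-\gamma)\ell_2(0)\ge\gamma\ell_1(s)+2(1-\gamma)\ell_2(v).\tag{6}$$
*Then the calibration function of (1) is*
$$\psi(\epsilon)=D\Big(\frac{1-\epsilon}2\Big)-D\Big(\frac{1+\epsilon}2\Big).\tag{7}$$
*Moreover, the following hold.*

- *(a) Let $\psi^{**}$ be the largest convex minorant of $\psi$. The infimum of $\mathcal E_\phi(\mathbf f)$ over all distributions and all $\mathbf f$ with $\mathcal E(\mathbf f)=\epsilon$ equals $\psi^{**}(\epsilon)$.*
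- *(b) If $\ell_1(-v)>0$, then $\mathcal E(\mathbf f)\le\kappa+\mathcal E_\phi(\mathbf f)/c_0$.*
- *(c) If (S) holds and $\gamma>0$, then $L(\mathbf P,\cdot)$ has no minimizer for any $\mathbf P$.*

For convex losses satisfying (S) and $0<\gamma<1$, conditions (5) and (6) hold for all large $k$. By (c), Fisher consistency in the sense of [4] is then vacuous.

We complete the picture with the second family. Put
$$G(q)=\inf_{u\ge0}\{q\ell_1(u)+(1-q)T_s(-u)\},\qquad\bar\rho=\sup_{u>0}\frac{\ell_1(0)-\ell_1(u)}{T_s(-u)-\ell_1(0)},\qquad\bar q=\frac1{1+\bar\rho}.$$

**Theorem 4.** *For the loss (2), $\psi(\epsilon)=G(p_\epsilon-\epsilon)-G(p_\epsilon)$, where $p_\epsilon=\max\{\epsilon,(1+\epsilon)/k\}$. It vanishes if and only if $\epsilon\le[\min(\bar q,k\bar q-1)]_+$.*

The condition $\bar\rho\ge k-1$ of [4, Theorem 2], which goes back to [16], is the case in which $\psi$ vanishes only at zero. Theorem 4 removes the derivative assumption there and quantifies both sides of that threshold.

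## 3. Regularized learning

One might hope that a penalty orders two diverging scores correctly, so that (4) would not matter for the trained classifier. We show that this is not so.

Let the input space be an infinite compact subset of a Euclidean space. Let $K$ be a continuous kernel whose reproducing kernel Hilbert space $\mathcal H$ is dense in the continuous functions. Examples are the Gaussian and Laplace kernels, with or without a penalized intercept. For $\lambda>0$, let $\hat{\mathbf f}_{n,\lambda}$ be any measurably chosen global minimizer, over $\mathcal H^{k-1}$, of
$$\frac1n\sum_{i=1}^n\phi_1\{\mathbf u(\mathbf x_i),y_i\}+\lambda\sum_{l=1}^{k-1}\|f_l\|_{\mathcal H}^2,\tag{8}$$
based on an i.i.d. sample. Minimizers exist, because (8) reduces to a continuous coercive function on a finite-dimensional space.

**Theorem 5.** *Let $\ell_1,\ell_2$ be convex and satisfy (S), and let $\gamma<1$.*

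- *(a) If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $\limsup_n\mathrm E\,\mathcal E(\hat{\mathbf f}_{n,\lambda_n})\le\kappa$ for every distribution.*
- *(b) If $0<\kappa'<\kappa$, there is a distribution with the following property. Almost surely, for every sequence $\lambda_n\to0$, we have $\mathcal E(\hat{\mathbf f}_{n,\lambda_n})>\kappa'$ for all large $n$.*
- *(c) If $\kappa>0$, there are a distribution and a constant $c>0$ such that, almost surely, $\inf_{\lambda>0}\mathcal E(\hat{\mathbf f}_{n,\lambda})\ge c$ for all large $n$.*

*In (b) and (c), $\mathbf X$ takes only two values. These two parts also hold for the linear kernel $1+\mathbf x^\top\mathbf x'$.*

Thus (8) can be tuned to be universally consistent exactly when (4) holds. Part (c) covers every choice of $\lambda$, including one that knows the distribution.

## 4. Examples

### 4.1. Exponential loss

Let $\ell_1(u)=\ell_2(u)=e^{-u}$. Maximizing separately over $u\ge-s$ and $v<u\le-s$ gives
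$$\rho=\max(e^{s-v},\ e^{-2v}/4).$$
Take $\gamma=1/2$, $s=-1$ and $v=0$. The assumptions of [4, Theorem 1] hold, yet $\kappa=(e-1)/(e+1)\approx0.462$.

The failure does not require a zero class probability. For $k=3$ and $\mathbf P=(0.6,0.3,0.1)$, the scores $(M,M+1,-2M-1)$ predict class 2, while their risk tends to $L^*(\mathbf P)$ as $M\to\infty$. This is verified at the end of Appendix A.

### 4.2. Logistic loss

Let $\ell_1=\ell_2=\ell$, where $\ell(u)=\log(1+e^{-u})$, and let $s=v=-1/(k-1)$. Since $\ell(s)\le2\ell(0)$, convexity gives $T_s(u)+T_s(-u)\ge\ell(s)$ for all $u$. It follows that
$$\rho=1,\qquad\kappa=[2\gamma-1]_+,\qquad D(q)=\ell(s)[1-\gamma-q]_+.$$
For $k\ge4$ and $\gamma\le1/2$, conditions (5) and (6) hold, because $\ell(s)<0.88$ and $\ell(-s)>0.54$. Then $\psi(\epsilon)=\ell(s)\min\{\epsilon,(1-2\gamma+\epsilon)/2\}$, and the optimal inequality is
$$\mathcal E(\mathbf f)\le\frac{\mathcal E_\phi(\mathbf f)}{(1-\gamma)\ell(s)}.$$

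## 5. Conclusion

The combination weight and the truncation locations of an angle-based loss cannot be chosen independently. Condition (4) describes the valid choices, and $\kappa$ measures the cost of violating it. Both require only a one-dimensional maximization.

Two questions are not settled here. We have no criterion for losses that violate (W) and also fall outside Theorem 3. In addition, Theorem 5 concerns global minimizers, and does not cover all the local solutions produced by the weighted algorithms of [4].

## Appendix

For the loss (1), we write
$$t=-v,\qquad a(z)=\gamma T_s(z),\qquad b(z)=(1-\gamma)R_v(-z),\qquad h=a-b.$$
The function $a$ is nonincreasing, equals $A=\gamma\ell_1(s)$ on $(-\infty,s]$, and tends to $0$ at $+\infty$. The function $b$ is nondecreasing, equals $B=(1-\gamma)\ell_2(v)$ on $[t,\infty)$, and tends to $0$ at $-\infty$. Put
$$g_q=qa+(1-q)b=b+qh,\qquad m(q)=\inf_zg_q(z),\qquad S(\mathbf P)=\sum_jm(P_j).$$
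Then
$$L(\mathbf P,\mathbf u)=\sum_jg_{P_j}(u_j)\ge S(\mathbf P),\qquad D(q)=(1-q)B-m(q),\qquad m(0)=0.$$
Finally, $L_0=a(0)+(k-1)b(0)$ is the loss at $\mathbf u=\mathbf 0$, and $\mathbf e_j$ is the $j$th coordinate vector.

### Appendix A. Proof of Theorem 1

**Lemma 1.** *The function $D$ is continuous, convex, nonincreasing and nonnegative on $[0,1]$. It is positive at $q$ if and only if $q<q^*$. If $\gamma<1$ and $\ell_1(t)>0$, then $D(q)\ge2c_0(q^*-q)$.*

**Proof.** $D$ is a supremum of affine functions with slopes in $[-A-B,0]$. Letting $u\to-\infty$ in its definition gives $D\ge0$. If $\gamma=1$ or $q=1$, then $D(q)=0$. Otherwise, $D(q)>0$ exactly when $\rho>q\gamma/\{(1-q)(1-\gamma)\}$, that is, when $q<q^*$.

For the last claim, let $q<q^*$. Take $u_n>v$ along which the ratio defining $\rho$ tends to $\rho$. Since $T_s(-u_n)\ge\ell_1(t)$,
$$D(q)\ge\ell_1(t)\{(1-q)(1-\gamma)\rho-q\gamma\}=2c_0(q^*-q).\qquad\square$$

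Now suppose that $u_j=\max_lu_l$ and $p=P_i=P_{\max}>q=P_j$. Write $z_1=u_i$, $z_2=u_j$ and $\Delta=L(\mathbf P,\mathbf u)-L^*(\mathbf P)$. Then $z_1\le z_2$, $z_2\ge0$ and $p+q\le1$. Changing only these two scores gives
$$\Delta\ge g_p(z_1)+g_q(z_2)-g_p(z_1')-g_q(z_2')\qquad\text{if }z_1'+z_2'=z_1+z_2.\tag{A.1}$$

**Lemma 2.** *We have*
$$\Delta\ge(p-q)\{b(z_2)-b(z_1)\},\tag{A.2}$$
$$\Delta\ge D(q)-2\{B-b(z_1)\}.\tag{A.3}$$

**Proof.** Exchanging the two scores, as in [4, 20], gives $\Delta\ge(p-q)\{h(z_1)-h(z_2)\}$. This implies (A.2).

Put $\omega=B-b(z_1)\ge0$. For $z\ge z_1$, monotonicity gives
$$g_p(z)\le g_p(z_1)+\omega,\qquad g_q(z)\ge(1-q)B-\omega.$$
For $z\le z_2$, apply (A.1) with $(z_1',z_2')=(z_1+z_2-z,z)$ to get
$$\Delta\ge(1-q)B-g_q(z)-2\omega.$$
For $z>z_2$ the right side is nonpositive, so the inequality still holds. Taking the supremum over $z$ gives (A.3). $\square$

*Positivity above $\kappa$.* Suppose that $\epsilon>\kappa$ and $\psi(\epsilon)=0$. Take configurations $(p_n,q_n,z_{1n},z_{2n})$ as above, with $p_n-q_n\ge\epsilon$ and $\Delta_n\to0$. Along a subsequence, $p_n\to p$ and $q_n\to q$. Since $q\le(1-\epsilon)/2<q^*$, we have $D(q)>0$.

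By (A.3), $\limsup b(z_{1n})<B$. By (A.2), $b(z_{2n})-b(z_{1n})\to0$. Hence $\limsup b(z_{2n})<B$. If $t=0$, this contradicts $z_{2n}\ge0$.

If $t>0$, a further subsequence has $z_{2n}\to z\in[0,t)$. By (W), $b'(z)>0$, so $b(z')<b(z)$ for all $z'<z$. Thus $z_{1n}\to z$ as well. Passing to the limit in (A.1) yields
$$g_p(z+\delta)+g_q(z-\delta)\ge g_p(z)+g_q(z)\qquad\text{for all }\delta>0.$$
By (W), the one-sided derivatives of $a$ satisfy $a'_+(z)\le a'_-(z)\le0$, including when $z=s=0$. So the right derivative of the left side at $\delta=0$ is
$$pa'_+(z)-qa'_-(z)-(p-q)b'(z)\le-(p-q)b'(z)<0.$$
This is a contradiction.

*Vanishing up to $\kappa$.* Let $0<\epsilon\le\kappa$, and put
$$\mathbf P^\epsilon=\Big(\frac{1+\epsilon}2,\frac{1-\epsilon}2,0,\dots,0\Big),\qquad\mathbf u^M=\Big(M,\ M+1,\ -\frac{2M+1}{k-2},\dots,-\frac{2M+1}{k-2}\Big).$$
The first two probabilities are at least $q^*$, so Lemma 1 gives $S(\mathbf P^\epsilon)=B$. Also $L(\mathbf P^\epsilon,\mathbf u^M)\to B$ as $M\to\infty$. Hence $\mathbf u^M$ is a minimizing sequence that predicts class 2. Therefore $\psi(\epsilon)=0$, and the loss is not calibrated. The same sequence is minimizing when the first two probabilities are exchanged.

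Clearly $\psi(0)=0$, and $\kappa=0$ is equivalent to (4). The bound on $\limsup\mathcal E(\mathbf f_n)$ follows from (3), and is trivial if $\kappa=1$. If $\kappa>0$, it is attained by $\mathbf u^M$ under the constant conditional distribution $\mathbf P^\kappa$. If $\kappa=0$, it is attained by any minimizing sequence. $\square$

We record one more fact. Since $g_q\ge qA$ on $(-\infty,s]$ and $g_q\ge(1-q)b(s)$ on $[s,\infty)$,
$$(1-q)b(s)\ge qA\quad\Longrightarrow\quad m(q)=qA=\lim_{z\to-\infty}g_q(z).\tag{A.4}$$
In Section 4.1, (A.4) applies to $q=0.1$, because $0.9/e>0.1e$. Also $0.3>q^*=1/(1+e)$. Hence $L(\mathbf P,\mathbf u^M)\to S(\mathbf P)$, as claimed there.

### Appendix B. Proof of Theorem 2

Use the notation of Lemma 2, and suppose that $\eta=p-q-\kappa>0$. By Jensen's inequality, it suffices to prove $\Delta\ge c_1\eta^2$.

Since $q\le(1-\kappa-\eta)/2\le q^*-\eta/2$, Lemma 1 gives $D(q)\ge c_0\eta$. If $B-b(z_1)\le c_0\eta/4$, then (A.3) gives $\Delta\ge c_0\eta/2\ge c_1\eta^2$. We may therefore assume that $B-b(z_1)>c_0\eta/4$.

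Put
$$\theta=\frac{2c_1}{\sigma}=\min\Big\{\frac12,\frac{c_0}{8\sigma},\frac{\sigma}{2\Lambda}\Big\},\quad\delta=\theta\eta,\quad\bar z=\frac{z_1+z_2}2,\quad d=\frac{z_2-z_1}2,\quad r=\max(d,\delta).$$
We claim that
$$b(\bar z+r)-b(\bar z-r)\ge2\sigma\delta.\tag{B.1}$$
If $\bar z+r\ge t$, the left side is at least $B-b(z_1)>c_0\eta/4\ge2\sigma\delta$. Otherwise $0\le\bar z+r<t$. The interval $[\bar z+r-2\delta,\bar z+r]$ then lies in both $[\bar z-r,\bar z+r]$ and $[-1,t)$. Since $b'\ge\sigma$ on $[-1,t)$, the claim follows.

Let $F(w)=g_p(\bar z+w)+g_q(\bar z-w)$. By (A.1), $\Delta\ge F(-d)-F(r)$. By (B.1),
$$F(-r)-F(r)=(p-q)\{h(\bar z-r)-h(\bar z+r)\}\ge2\eta\sigma\delta.$$
If $d\ge\delta$, this gives $\Delta\ge2\sigma\theta\eta^2\ge c_1\eta^2$.

Suppose that $d<\delta$, so $r=\delta$. The derivatives of $T_s$ and $R_v$ jump downward at the truncation points. Hence $T_s(z)-\Lambda z^2/2$ and $R_v(z)-\Lambda z^2/2$ are concave, and so is $F(w)-\Lambda w^2$. The point $-d$ is a convex combination of $-\delta$ and $\delta$, with weight at least $1/2$ on $-\delta$. Therefore
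$$\Delta\ge F(-d)-F(\delta)\ge\tfrac12\{F(-\delta)-F(\delta)\}-\Lambda\delta^2\ge(\sigma\theta-\Lambda\theta^2)\eta^2\ge c_1\eta^2.$$

*Sharpness.* A convex $\ell_2$ satisfying (S) is unbounded above. Since $\rho\ge\{\ell_2(v)-\ell_2(0)\}/\ell_1(0)$, we have $\kappa=0$ for all sufficiently negative $v$.

Choose $M>0$ with $(1-\gamma)\ell_2(-M)>2L_0$, and let $v\le-M$ and $s\le-(k-1)M$. For $0<\epsilon\le1/k$, take
$$\mathbf P=\mathbf 1/k+\epsilon(\mathbf e_1-\mathbf e_2)/2,$$
so that $P_{\max}\le1/2$. Outside the convex set $U=\{\mathbf u\in\mathcal U:\max_ju_j\le M\}$, the conditional risk exceeds $L_0$.

On $U$, all scores lie in $[-(k-1)M,M]$, where truncation has no effect. There $L(\mathbf P,\cdot)$ is strongly convex with modulus $m_0=\frac12(1-\gamma)\min_{[-M,(k-1)M]}\ell_2''>0$. Thus, for $\mathbf u\in U$,
$$L(\mathbf P,\mathbf u)\ge L_0+\frac\epsilon2h'(0)(u_1-u_2)+\frac{m_0}2\|\mathbf u\|^2\ge L_0-\frac{h'(0)^2}{4m_0}\epsilon^2.$$
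There are scores arbitrarily close to $\mathbf 0$ that predict class 2. They give $\mathcal E=\epsilon$ and $\mathcal E_\phi=O(\epsilon^2)$. $\square$

### Appendix C. Proof of Theorem 3

Condition (5) forces $\gamma<1$. We first show that
$$L(\mathbf P,\mathbf u)\ge S(\mathbf P)+D(P_j)+P_ja(u_j)\qquad\text{if }u_j=\max_lu_l.\tag{C.1}$$
Note that $S(\mathbf P)+D(P_j)=(1-P_j)B+\sum_{l\ne j}m(P_l)$. If $u_j\ge t$, then $b(u_j)=B$, and (C.1) follows term by term. This covers the case $v=0$.

If $u_j<t$, all scores lie in $(-\infty,t)$, where $b$ is convex. By Jensen's inequality and (6), for every $y$,
$$\sum_{l\ne y}b(u_l)\ge kb(0)-B\ge A+B.$$
Hence $L(\mathbf P,\mathbf u)\ge A+B+P_ja(u_j)$. Since $m(P_l)\le P_lA$, we again obtain (C.1).

Next choose distinct indices $i$ and $i'$ with the largest and the smallest probability. Since $P_{i'}\le1/k$, condition (5) lets us apply (A.4) to $P_{i'}$. Fix every other score at an approximate minimizer of its function $g_{P_l}$. Then send $u_i\to\infty$ and $u_{i'}\to-\infty$ within $\mathcal U$. Together with (C.1) and the monotonicity of $D$, this proves
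$$L^*(\mathbf P)=S(\mathbf P)+D(P_{\max}).\tag{C.2}$$

If $P_{\max}-P_j\ge\epsilon>0$, then $P_j\le(1-\epsilon)/2$. By (C.1), (C.2) and Lemma 1,
$$L(\mathbf P,\mathbf u)-L^*(\mathbf P)\ge D(P_j)-D(P_j+\epsilon)\ge D\Big(\frac{1-\epsilon}2\Big)-D\Big(\frac{1+\epsilon}2\Big).$$
For the reverse inequality, take $\mathbf P^\epsilon$ from Appendix A. Fix $u_1$ at an approximate minimizer of $g_{(1+\epsilon)/2}$, let $u_2\to\infty$, and set the other scores equal to $-(u_1+u_2)/(k-2)$. These scores predict class 2, and their risk comes arbitrarily close to $S(\mathbf P^\epsilon)+D\{(1-\epsilon)/2\}$. This proves (7).

(a) Jensen's inequality gives the lower bound. For attainment we use the two-point argument of [2]. Since $\psi$ is continuous, there are $\pi,\epsilon_1,\epsilon_2\in[0,1]$ with
$$\epsilon=\pi\epsilon_1+(1-\pi)\epsilon_2,\qquad\psi^{**}(\epsilon)=\pi\psi(\epsilon_1)+(1-\pi)\psi(\epsilon_2).$$
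Place the preceding constructions for $\epsilon_1$ and $\epsilon_2$ at two inputs with masses $\pi$ and $1-\pi$.

(b) For $q_1<q_2\le q^*$, convexity and Lemma 1 give
$$\frac{D(q_1)-D(q_2)}{q_2-q_1}\ge\frac{D(q_1)}{q^*-q_1}\ge2c_0.$$
For $\epsilon>\kappa$, take $q_1=(1-\epsilon)/2$ and $q_2=(1-\kappa)/2$. Then $\psi(\epsilon)\ge D(q_1)-D(q_2)\ge c_0(\epsilon-\kappa)$, and Jensen's inequality applies.

(c) By (C.1) and (C.2), the conditional excess risk is at least $D(P_j)-D(P_{\max})+P_ja(u_j)$. If $P_j>0$, the last term is positive. If $P_j=0$, then $D(0)=B>(1-P_{\max})B\ge D(P_{\max})$. $\square$

### Appendix D. Proof of Theorem 4

We begin with the one-dimensional reduction used in [4, 16]. Suppose that $u_j$ is the largest score and exceeds the next one by $z\ge0$. The margin of class $j$ is $z$, and every other margin is at most $-z$. Hence
$$L(\mathbf P,\mathbf u)\ge P_j\ell_1(z)+(1-P_j)T_s(-z),$$
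with equality when the other scores coincide. The infimum over such $\mathbf u$ is therefore $G(P_j)$. As an infimum of nonincreasing affine functions, $G$ is concave and nonincreasing. Thus $L^*(\mathbf P)=G(P_{\max})$.

If $P_j\le P_{\max}-\epsilon$, then $P_{\max}\ge\epsilon$ and $1\le kP_{\max}-\epsilon$. So $P_{\max}\ge p_\epsilon$, and concavity gives
$$G(P_j)-G(P_{\max})\ge G(P_{\max}-\epsilon)-G(P_{\max})\ge G(p_\epsilon-\epsilon)-G(p_\epsilon).$$
For $\epsilon\le1/(k-1)$, equality holds when $k-1$ classes have probability $(1+\epsilon)/k$. For larger $\epsilon$, it holds at $\mathbf P=(\epsilon,0,\frac{1-\epsilon}{k-2},\dots,\frac{1-\epsilon}{k-2})$.

Finally, $G(q)<G(0)=\ell_1(0)$ if and only if $q>\bar q$. By concavity, $G$ is strictly decreasing beyond $\bar q$. For $\epsilon>0$, it follows that $\psi(\epsilon)=0$ exactly when $p_\epsilon\le\bar q$. $\square$

### Appendix E. Proof of Theorem 5

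Convexity and truncation make $a$ and $b$ Lipschitz.

**Part (a).** We use the following consequence of symmetrization, the contraction inequality [5, Theorem 4.12] and the Rademacher bound for kernel classes [3]. If the functions $\varphi_y$ are $C$-Lipschitz and $\varphi_y(0)=0$, then
$$\mathrm E\sup_{\|g\|_{\mathcal H}\le R}\Big|\frac1n\sum_i\varphi_{y_i}\{g(\mathbf x_i)\}-\mathrm E\varphi_Y\{g(\mathbf X)\}\Big|\le\frac{4CR\sup_{\mathbf x}K(\mathbf x,\mathbf x)^{1/2}}{\sqrt n}.$$

Comparison with $\mathbf f=\mathbf 0$ in (8) shows that every fitted score function has norm at most $(L_0/\lambda_n)^{1/2}$. The function $\phi_1-L_0$ is a sum of $k$ terms of the above form. Its expected uniform deviation over such score functions is therefore $O\{(n\lambda_n)^{-1/2}\}$. Comparison with any fixed $\mathbf f_0\in\mathcal H^{k-1}$ now gives
$$\limsup_n\mathrm E\,\mathcal E_\phi(\hat{\mathbf f}_{n,\lambda_n})\le\mathcal E_\phi(\mathbf f_0).$$
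The right side can be made arbitrarily small, because the loss is bounded and Lipschitz and $\mathcal H$ is dense in $L^1$ of the input distribution. Part (a) follows from (3) and Theorem 1.

**Two-point problems.** Assume from now on that $\kappa>0$. Then $0<\gamma<1$ and $0<q^*<1/2$. Fix $q_1\in(q^*,1/2)$ and put $\tau=(1-2q_1)/(1-q_1)<1$.

The Gram matrix $\mathbf K=(K_{ij})_{i,j\in\{0,1\}}$ of two distinct inputs $\mathbf x_0,\mathbf x_1$ is positive definite. This also holds for the linear kernel. Take $\mathbf x_0$ to be an accumulation point and $\mathbf x_1$ close to it. Then $r=K_{01}/(K_{00}K_{11})^{1/2}$ is close to $1$, so we can arrange that
$$0<r<1,\qquad\tau\{(k-1)/r^2-1\}\le k-2.\tag{E.1}$$

Put mass $\pi_0$ at $\mathbf x_0$, with class probabilities $\mathbf P=(1-q,q,0,\dots,0)$. Put mass $\pi_1=1-\pi_0$ at $\mathbf x_1$, with $Y=2$. The empirical distribution has the same form.

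Let $\mathbf u,\mathbf w\in\mathcal U$ be the scores at $\mathbf x_0,\mathbf x_1$, and let $\mu=2\lambda(k-1)/k$. By minimum-norm interpolation, (8) reduces to minimizing
$$\pi_0L(\mathbf P,\mathbf u)+\pi_1L(\mathbf e_2,\mathbf w)+\frac\mu2\sum_j(u_j,w_j)\mathbf K^{-1}(u_j,w_j)^\top,\tag{E.2}$$
with the empirical values of $\pi_0$, $\pi_1$ and $q$.

**Lemma 3.** *For each $\pi_*>0$ there is $\mu_0>0$ with the following property. If $0<\mu\le\mu_0$, $\min(\pi_0,\pi_1)\ge\pi_*$ and $q\in[q_1,1/2]$, then every minimizer of (E.2) has $u_2>u_1$.*

**Proof.** Since $D(q^*)=0$, for $q'\ge q^*$ we have
$$g_{q'}(z)-(1-q')B=g_{q^*}(z)-(1-q^*)B+(q'-q^*)\{a(z)+B-b(z)\}\ge(q'-q^*)a(z).$$
Consequently,
$$L(\mathbf P,\mathbf u)-B\ge(q_1-q^*)\{a(u_1)+a(u_2)\}+\sum_{l\ge3}b(u_l),\qquad L(\mathbf e_2,\mathbf w)=a(w_2)+\sum_{l\ne2}b(w_l).$$
Both left sides tend to zero along $\mathbf u=\mathbf u^M$ and $\mathbf w=M(k\mathbf e_2-\mathbf 1)$, uniformly in $q$. By comparison with these points, they also tend to zero at the minimizers of (E.2) as $\mu\to0$, uniformly over the stated parameters.

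Since $a$ and $b$ are positive and monotone, for small $\mu$ every minimizer satisfies
$$u_1,u_2>t,\qquad u_l<0\ \ (l\ge3),\qquad w_2>0,\qquad w_l<0\ \ (l\ne2).\tag{E.3}$$
The objective is differentiable at such points. Put $\boldsymbol\alpha=-\pi_0\nabla L(\mathbf P,\mathbf u)$ and $\boldsymbol\beta=-\pi_1\nabla L(\mathbf e_2,\mathbf w)$, with gradients taken in $\mathbb R^k$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Stationarity reads
$$\mu\mathbf u=K_{00}\Pi\boldsymbol\alpha+K_{01}\Pi\boldsymbol\beta,\qquad\mu\mathbf w=K_{01}\Pi\boldsymbol\alpha+K_{11}\Pi\boldsymbol\beta.$$
Here $\alpha_1=\pi_0(1-q)|a'(u_1)|$, $\alpha_2=\pi_0q|a'(u_2)|$ and $\beta_2\ge0$. All other entries of $\boldsymbol\alpha$ and $\boldsymbol\beta$ are nonpositive.

Suppose that $u_1\ge u_2$. Put $\xi=\alpha_1-\alpha_2$ and $\zeta=\beta_2-\beta_1$. Convexity of $\ell_1$ gives $\alpha_2\ge q\alpha_1/(1-q)$, so $\xi\le\tau\alpha_1$. Also
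$$0\le\mu(u_1-u_2)=K_{00}\xi-K_{01}\zeta.$$
The signs of the entries give
$$k(\Pi\boldsymbol\alpha)_1\ge(k-2)\alpha_1+\xi,\qquad k(\Pi\boldsymbol\beta)_1\ge-(k-1)\zeta.$$
Combining these inequalities with (E.1), we obtain
$$k\mu w_1\ge K_{01}\big[(k-2)\alpha_1-\{(k-1)/r^2-1\}\xi\big]\ge0.$$
This contradicts (E.3). $\square$

**Lemma 4.** *For each $\mu_0>0$ there is $\epsilon_0>0$ with the following property. If $\mu\ge\mu_0$, $\pi_1\ge1/4$ and $0\le1-2q<\epsilon_0$, then no minimizer of (E.2) has both $u_1\ge u_2$ and $w_2=\max_lw_l$.*

**Proof.** At a minimizer the penalty is at most $L_0$. So $|w_2|\le M_0$, where $M_0$ depends only on $\mu_0$, $\mathbf K$ and $L_0$. Put $\sigma_0=\gamma|\ell_1'(M_0)|>0$ and $\epsilon=1-2q$, and let $\Lambda_0$ be a Lipschitz constant of $h$. Write
$$\mathbf K^{-1}=\begin{pmatrix}H_0&-H\\-H&H_1\end{pmatrix},\qquad H_0,H_1,H>0.$$

Suppose that a minimizer has both properties. Then $d_u=u_1-u_2\ge0$, $d_w=w_2-w_1\ge0$ and $0\le w_2\le M_0$. We vary $(d_u,d_w)$ while holding $u_1+u_2$, $w_1+w_2$ and the other scores fixed. Up to an additive constant, the penalty is
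$$\frac\mu4\,(H_0d_u^2+2Hd_ud_w+H_1d_w^2).$$
The loss at $\mathbf x_1$ is nonincreasing in $d_w$, and its right derivative at the minimizer is at most $-\sigma_0/2$. Optimality therefore gives
$$\mu(Hd_u+H_1d_w)\ge\pi_1\sigma_0\ge\sigma_0/4.\tag{E.4}$$

If $d_u>0$, replace $(d_u,d_w)$ by $(-d_u,\ d_w+Hd_u/H_1)$. The loss at $\mathbf x_1$ does not increase. The conditional risk at $\mathbf x_0$ increases by $\epsilon\{h(u_2)-h(u_1)\}\le\epsilon\Lambda_0d_u$. The penalty decreases by
$$\frac\mu4\Big(2Hd_ud_w+\frac{H^2d_u^2}{H_1}\Big)\ge\frac{\mu Hd_u}{4H_1}(Hd_u+H_1d_w).$$
Optimality thus requires
$$\mu(Hd_u+H_1d_w)\le4\epsilon\Lambda_0H_1/H.\tag{E.5}$$

If $d_u=0$, replace $d_u$ by $-\delta$. At $\delta=0$, the penalty has derivative $-\mu Hd_w/2$. The derivative of $g_q$ can only jump downward. So the conditional risk at $\mathbf x_0$ has right derivative
$$\tfrac12\{(g_q)'_+(u_1)-(g_{1-q})'_-(u_1)\}\le-\tfrac12\,\epsilon\,h'_-(u_1)\le\epsilon\Lambda_0/2.$$
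Hence $\mu Hd_w\le\epsilon\Lambda_0$, and (E.5) holds in this case too.

Inequalities (E.4) and (E.5) are incompatible when $\epsilon<\epsilon_0=\sigma_0H/(16\Lambda_0H_1)$. $\square$

**Part (b).** Choose $q^*<q_1<q<1/2$ and $\pi_0\in(0,1)$ with $\pi_0(1-2q)>\kappa'$. Then choose the inputs to satisfy (E.1). By the strong law of large numbers, the empirical parameters eventually meet the conditions of Lemma 3, with $\pi_*=\min(\pi_0,\pi_1)/2$. If $\lambda_n\to0$, the fitted classifier therefore fails to predict class 1 at $\mathbf x_0$ for all large $n$. Its excess error is at least $\pi_0(1-2q)>\kappa'$.

**Part (c).** Fix $q_1\in(q^*,1/2)$ and inputs satisfying (E.1). Take $\mu_0$ from Lemma 3 with $\pi_*=1/4$, and then $\epsilon_0$ from Lemma 4. Let $\pi_0=\pi_1=1/2$, and choose $q\in(q_1,1/2)$ with $1-2q<\epsilon_0$.

Almost surely, the empirical parameters eventually meet the conditions of both lemmas. Together, the lemmas cover every $\mu>0$. So every minimizer, for every $\lambda>0$, misses the Bayes class at $\mathbf x_0$ or at $\mathbf x_1$. Its excess error is at least $c=(1-2q)/2$. $\square$
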